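# A short proof of the limit theorem for projection-based estimators, with a missing moment condition restored

Claude

*Autonomous unpublished manuscript*

**Abstract**

Virta, Nagy and Nordhausen extend a multivariate estimator to matrix data by averaging it over random projections. Their main theorem says that, under moment conditions of order $\beta\in(1,2]$ and with enough projections, the average inherits consistency and a limiting distribution from the projected estimators. A short, self-contained proof is given. Its only lemma is an elementary bound on the Monte Carlo error, which also yields the limiting distribution, so that no limit theorem for random processes is needed. Three of the four parts are proved exactly as published. The fourth is shown to be false as printed, and is proved under a moment condition that the published proof uses but the statement omits. Under the printed hypotheses alone, a necessary and sufficient condition for its conclusion is obtained.

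**KEYWORDS**

consistency, limiting distribution, matrix-valued data, random projections, symmetrization

## 1 | INTRODUCTION

### 1.1 | Main idea behind the proof

Consider random $p\times q$ matrices $\mathbf X_1,\dots,\mathbf X_n$ and a statistic $S$ designed for $p$-variate data. Each direction $\mathbf u\in\mathbb R^q$ gives a vector sample $\mathbf X_1\mathbf u,\dots,\mathbf X_n\mathbf u$ on which $S$ can be evaluated. Virta et al. (2025) either integrate the resulting values over $\mathbf u$ or average them over $J$ random directions. Their Theorem 1 gives consistency and a limiting distribution for both versions.

The theorem appears to involve two separate problems. One is to bound the error made by replacing the integral with an average. The other is to pass from convergence in distribution at finitely many directions to convergence of the integral, with no continuity in $\mathbf u$ available.

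The point of this note is that a solution to the first problem also solves the second. An average over $k$ random directions is close to the integral, uniformly in $n$ and also for the limiting process. For fixed $k$, this average involves only finitely many directions, so it converges by assumption. Letting first $n\to\infty$ and then $k\to\infty$ gives the limiting distribution of the integral.

### 1.2 | Earlier work

Virta et al. (2025) treat the first problem with a conditional version of the inequality of von Bahr and Esseen (1965). For the second, they refer to a modification of Grinblat (1976, Theorem 3), which they do not write out. Grinblat's work concerns weak convergence of measurable processes in $L_p[0,1]$. More general results of this kind are due to Cremers and Kadelka (1986), for integral functionals, and to Bogachev and Miftakhov (2016), for metrics on spaces of measurable functions.

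The shortest earlier solution of the second problem that we know of is the familiar moment argument. For bounded real processes, each moment of the integral is an integral of mixed moments, so the method of moments applies. Truncation and the Cramér–Wold device then give the general case. Like the results above, this argument is needed in addition to a bound on the Monte Carlo error, whereas our proof needs only that bound.

The ingredients of our proof are classical. Lemma 1 is a first-moment form of the von Bahr–Esseen inequality, proved by standard symmetrization; see Ledoux and Talagrand (1991, Chapters 6 and 9). Integrals of processes were approximated at random points by, e.g., Schoenfelder and Cambanis (1982). The two successive limits follow the pattern of Billingsley (1999, Theorem 3.2). The reduction of parts (ii) and (iv) of the theorem to parts (i) and (iii) is taken from Virta et al. (2025). Our contribution is the way these ingredients are combined, together with the correction described next.

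### 1.3 | Scope and organization

Part (iv) of the published theorem cannot be proved as printed. Its statement leaves out Condition (C$_3$) below, although its proof uses a bound that was derived under (C$_3$), and without this condition the statement is false. We therefore restore (C$_3$) in part (iv). No other hypothesis is added, and the conclusions and the growth rate of $J$ are unchanged. We also determine exactly when the conclusion holds under the printed hypotheses.

Section 2 fixes the notation and states the lemma. Section 3 contains the theorem, the counterexample and the exact criterion, and Section 4 compares the proofs. The complete proof of the theorem is in Appendix A. Appendix B concerns only the role of (C$_3$).

## 2 | METHODOLOGY

### 2.1 | Notation and definitions

Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. random $p\times q$ matrices on $(\Omega,\mathcal F,\mathrm P)$ with distribution $P$, and let $P_n$ be the empirical measure of the first $n$ of them. We write $P_{\mathbf u}$ and $P_{n,\mathbf u}$ for the images of $P$ and $P_n$ under $\mathbf X\mapsto\mathbf X\mathbf u$. The functional $S$ maps distributions on $\mathbb R^p$ to a Euclidean space $\mathcal S$ with norm $\|\cdot\|$.

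The directions $\mathbf u,\mathbf u_1,\mathbf u_2,\dots$ are i.i.d. from a distribution $\mathcal U$ on a Borel set $\mathbb S\subseteq\mathbb R^q$, and are independent of $\omega\in\Omega$. The published theorem takes $\mathcal U$ to be uniform on the unit sphere, but our proofs apply to any $\mathcal U$. Expectation over $\omega$ is denoted by $\mathrm E$, and expectation over the directions by $\mathcal E$.

The *column extension* and the *empirical column extension* of $S$ are
$$
S^*(P)=\mathcal E[S(P_{\mathbf u})],\qquad S_J^*(P)=\frac1J\sum_{j=1}^J S(P_{\mathbf u_j}),
$$
and likewise with $P_n$ in place of $P$. In limit statements, $J=J_n$ is a non-random sequence. We keep the standing assumptions of Virta et al. (2025): $S(P_{\mathbf u})$ is defined for every $\mathbf u$ and is integrable, and $S(P_{n,\mathbf u})$ is jointly measurable and integrable in $(\mathbf u,\omega)$.

By a *process* we mean a jointly measurable map $Z:\mathbb S\times\Omega\to\mathcal S$. For a random vector $Y$ depending on $\omega$ and the directions, put $\|Y\|_r=(\mathcal E\mathrm E\|Y\|^r)^{1/r}$. For a process, put $\|Z\|_r=\|Z(\mathbf u)\|_r$ and
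$$
AZ=\mathcal E[Z(\mathbf u)],\qquad A_kZ=\frac1k\sum_{j=1}^kZ(\mathbf u_j).
$$
If $\|Z\|_1<\infty$, Fubini's theorem shows that $AZ$ is an almost surely defined random vector on $\Omega$. An exponent $\beta\in(1,2]$ is fixed throughout.

### 2.2 | A sampling inequality

**Lemma 1.** *For every process $Z$ with $\|Z\|_\beta<\infty$ and every integer $k\ge1$,*
$$
\|A_kZ-AZ\|_1\le 2\,k^{1/\beta-1}\,\|Z\|_\beta .
$$

The bound depends on $Z$ only through one moment. It therefore holds uniformly along any sequence of processes for which this moment is bounded, however irregular their paths are.

## 3 | ASYMPTOTIC RESULTS

Denote the projected target and the projected estimation error by
$$
f(\mathbf u)=S(P_{\mathbf u}),\qquad D_n(\mathbf u)=S(P_{n,\mathbf u})-S(P_{\mathbf u}),
$$
and let $Z_n=\sqrt n\,D_n$. In this notation, the conditions of Virta et al. (2025) are the following.

**C$_1$.** For $\mathcal U$-almost all $\mathbf u$, $D_n(\mathbf u)\to0$ in probability.

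**C$_2$.** $\mathcal E\sup_n\mathrm E\|D_n(\mathbf u)\|^\beta<\infty$.

**C$_3$.** $\mathcal E\|f(\mathbf u)\|^\beta<\infty$.

**C$_4$.** There is a process $\xi$ such that, for every $d\geq 1$ and all fixed $\mathbf u_1,\dots,\mathbf u_d\in\mathbb S$,
$$
(Z_n(\mathbf u_1),\dots,Z_n(\mathbf u_d))\xrightarrow{\mathcal D}(\xi(\mathbf u_1),\dots,\xi(\mathbf u_d)).
$$

**C$_5$.** $\sup_{\mathbf u}\sup_n\mathrm E\|Z_n(\mathbf u)\|^\beta<\infty$.

**Theorem 1** (Virta et al., 2025, with (C$_3$) restored in part (iv)). *The following hold as $n\to\infty$.*

*i. Under* (C$_1$) *and* (C$_2$),
$$\mathrm E\|S^*(P_n)-S^*(P)\|\to0.$$

*ii. Under* (C$_1$), (C$_2$), (C$_3$) *and $J\to\infty$,*
$$\mathcal E\mathrm E\|S_J^*(P_n)-S^*(P)\|\to0.$$

*iii. Under* (C$_4$) *and* (C$_5$), *the integral $\mathcal E[\xi(\mathbf u)]$ exists almost surely and*
$$\sqrt n\,(S^*(P_n)-S^*(P))\xrightarrow{\mathcal D}\mathcal E[\xi(\mathbf u)].$$

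*iv. Under* (C$_3$), (C$_4$), (C$_5$) *and $n=o(J^{2-2/\beta})$,*
$$\sqrt n\,(S_J^*(P_n)-S^*(P))\xrightarrow{\mathcal D}\mathcal E[\xi(\mathbf u)].\tag{1}$$

To see why part (iv) needs a condition on $f$, note that (C$_4$) and (C$_5$) constrain only the error $D_n$. The Monte Carlo error of $f$ is present even when $D_n$ vanishes, and the next example shows that it can destroy the limit.

**Example 1** (failure of part (iv) without (C$_3$)). Let $p=1$ and $q=3$, let $\mathcal U$ be uniform on the unit sphere, and let $P$ be the point mass at $(1,0,0)$. Fix $\gamma\in(1,\beta)$. For a distribution $Q$ on $\mathbb R$ with smallest median $m(Q)$, define $S(Q)=g(m(Q))$, where
$$
g(x)=\operatorname{sign}(x)\,|x|^{-1/\gamma}\quad(x\ne0),\qquad g(0)=0 .
$$
Take $J=\lfloor n^{\gamma/(2\gamma-2)}\rfloor$. Then the standing assumptions, (C$_1$), (C$_2$), (C$_4$) and (C$_5$) hold with $\xi=0$, and $n=o(J^{2-2/\beta})$. However, for every $n$,
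$$
\sqrt n\,|S_J^*(P_n)-S^*(P)|\ge1
$$
with probability at least $(1-e^{-1})/2$. Hence (1) fails.

The next result describes what remains true without (C$_3$). Its second part applies, in particular, under the printed hypotheses of part (iv).

**Theorem 2.** *Let $J\to\infty$ at any rate.*

*i. Under* (C$_1$) *and* (C$_2$), $\mathcal E\mathrm E\|S_J^*(P_n)-S^*(P)\|\to0$.

*ii. Under* (C$_4$) *and* (C$_5$),
$$
\sqrt n\,(S_J^*(P_n)-S_J^*(P))\xrightarrow{\mathcal D}\mathcal E[\xi(\mathbf u)],
$$
*and* (1) *holds if and only if $R_n=\sqrt n\,(S_J^*(P)-S^*(P))\to0$ in probability.*

## 4 | DISCUSSION

Table 1 lists the tools behind the two proofs of Theorem 1. The main saving is in the last row. The limit theorem for processes is removed, and the lemma that already serves parts (ii) and (iv) takes its place. The proof uses neither tightness nor a topology on the paths, and it avoids the method of moments and the reduction to real-valued processes.

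**TABLE 1** Tools used in the proofs of Theorem 1.

| Part | Virta et al. (2025) | This note |
|---|---|---|
| (i) | Uniform integrability criterion for convergence in mean | A pointwise inequality |
| (ii), (iv) | Conditional von Bahr–Esseen inequality (cited) and a chain of convexity bounds | Lemma 1 (proved) |
| (iii) | Modification of Grinblat's theorem (cited) | Lemma 1 again |

The argument uses (C$_2$) and (C$_5$) only through their consequences $\sup_n\|D_n\|_\beta<\infty$ and $\sup_n\|Z_n\|_\beta<\infty$, so both theorems hold under these weaker requirements.

The correction to part (iv) does not affect the applications that Virta et al. (2025) derive from their Theorem 2, since that theorem verifies all five conditions.

## APPENDIX A. PROOF OF THE MAIN THEOREM

Besides basic integration theory, this appendix uses one textbook fact (Dudley, 2002, Theorem 11.3.3). Random vectors $Y_n$ converge in distribution to $Y$ if and only if the expectation of $h(Y_n)$ converges to that of $h(Y)$ for every bounded, real-valued, 1-Lipschitz function $h$. In particular, adding a term that tends to zero in mean does not change a limiting distribution.

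*Proof of Lemma 1.* Take $k$ further directions $\mathbf u_j'\sim\mathcal U$ and $k$ fair signs $\varepsilon_j$, independent of each other and of everything else. Put $Y_j=Z(\mathbf u_j)$ and $Y_j'=Z(\mathbf u_j')$, and let $\mathbb E$ denote expectation over all variables. Integrating out $\mathbf u_j'$ turns $Y_j'$ into $AZ$, and exchanging any $\mathbf u_j$ with $\mathbf u_j'$ preserves the joint law. Hence, by Jensen's inequality,
$$
k\,\|A_kZ-AZ\|_1\le\mathbb E\Big\|\sum_j(Y_j-Y_j')\Big\|=\mathbb E\Big\|\sum_j\varepsilon_j(Y_j-Y_j')\Big\|\le2\,\mathbb E\Big\|\sum_j\varepsilon_jY_j\Big\| .
$$
The mean of $\|\sum_j\varepsilon_jY_j\|^2$ over the signs is $\sum_j\|Y_j\|^2$. Therefore
$$
\mathbb E\Big\|\sum_j\varepsilon_jY_j\Big\|\le\mathbb E\Big[\Big(\sum_j\|Y_j\|^2\Big)^{1/2}\Big]\le\mathbb E\Big[\Big(\sum_j\|Y_j\|^\beta\Big)^{1/\beta}\Big]\le k^{1/\beta}\|Z\|_\beta ,
$$
where the outer steps are Jensen's inequality and the middle step holds because $\beta\le2$. ∎

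*Proof of Theorem 1.* Observe that $S^*(P_n)-S^*(P)=AD_n$.

*Proof of part (i).* For $x\ge0$ and $t>0$, we have $x\le\min(x,t)+t^{1-\beta}x^\beta$. Thus
$$
\mathrm E\|AD_n\|\le\|D_n\|_1\le\mathcal E\mathrm E\min(\|D_n(\mathbf u)\|,t)+t^{1-\beta}\sup_m\|D_m\|_\beta^\beta .
$$
By (C$_1$) and bounded convergence, applied to $\mathrm E$ and then to $\mathcal E$, the first term on the right tends to zero as $n\to\infty$. The supremum is finite by (C$_2$). Letting $n\to\infty$ and then $t\to\infty$ gives $\|D_n\|_1\to0$, and the claim follows.

*Proof of part (iii).* By (C$_5$), $M=\sup_n\|Z_n\|_\beta$ is finite. Fix $k$ and a bounded continuous $h:\mathcal S\to\mathbb R$. For fixed $\mathbf u_1,\dots,\mathbf u_k$, Condition (C$_4$) gives $\mathrm Eh(A_kZ_n)\to\mathrm Eh(A_k\xi)$. By bounded convergence,
$$
\mathcal E\mathrm E\,h(A_kZ_n)\to\mathcal E\mathrm E\,h(A_k\xi).\tag{A1}
$$

First take $k=1$ and $h(x)=\min(\|x\|^\beta,t)$. The left-hand side of (A1) is at most $M^\beta$, so monotone convergence as $t\to\infty$ yields $\|\xi\|_\beta\le M$. In particular, $A\xi$ exists almost surely.

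Next let $k$ be arbitrary, and let $h$ be bounded and 1-Lipschitz. By Lemma 1, replacing $A_k$ with $A$ changes each side of (A1) by at most $2Mk^{1/\beta-1}$. Hence
$$
\limsup_{n\to\infty}\big|\mathrm Eh(AZ_n)-\mathrm Eh(A\xi)\big|\le4Mk^{1/\beta-1}.
$$
Letting $k\to\infty$ shows that $AZ_n\xrightarrow{\mathcal D}A\xi$, which is the claim.

*Proof of parts (ii) and (iv).* Under (C$_3$) and either (C$_2$) or (C$_5$), the constant $K=\|f\|_\beta+\sup_n\|D_n\|_\beta$ is finite. Lemma 1, applied to $f+D_n$, gives
$$
\|S_J^*(P_n)-S^*(P_n)\|_1\le2KJ^{1/\beta-1}.
$$
If $J\to\infty$, this bound is $o(1)$, and part (ii) follows from part (i). If $n=o(J^{2-2/\beta})$, it is $o(n^{-1/2})$, and part (iv) follows from part (iii). ∎

## APPENDIX B. PROOFS CONCERNING CONDITION (C$_3$)

*Proof of Example 1.* The first coordinate $v$ of a uniform point $\mathbf u$ on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Both $P_{n,\mathbf u}$ and $P_{\mathbf u}$ are the point mass at $v$. Thus $D_n=0$, and the four conditions hold with $\xi=0$. Since $\gamma>1$, the function $f(\mathbf u)=g(v)$ is integrable, and $S^*(P)=0$ by symmetry. Since $n/J^{2-2/\gamma}\to1$ and $\gamma<\beta$, we have $n=o(J^{2-2/\beta})$.

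Let $v_j$ be the first coordinate of $\mathbf u_j$. As $\sqrt n\ge J^{1-1/\gamma}$,
$$
\sqrt n\,|S_J^*(P_n)-S^*(P)|\ge J^{-1/\gamma}\Big|\sum_{j=1}^Jg(v_j)\Big|.\tag{B1}
$$
Each event $|g(v_j)|\ge J^{1/\gamma}$ has probability $1/J$. Hence $\max_j|g(v_j)|\ge J^{1/\gamma}$ with probability $1-(1-1/J)^J\ge1-e^{-1}$.

Given the absolute values of the terms, their signs are independent and fair. Pick the first term of largest absolute value, and condition also on the signs of all other terms. For at least one of the two signs of the chosen term, $|\sum_jg(v_j)|\ge\max_j|g(v_j)|$. The right-hand side of (B1) is therefore at least 1 with probability at least $(1-e^{-1})/2$. ∎

*Proof of Theorem 2. Proof of part (i).* Write
$$
S_J^*(P_n)-S^*(P)=A_JD_n+(A_Jf-Af).
$$
The proof of Theorem 1(i) gives $\|A_JD_n\|_1\le\|D_n\|_1\to0$. The second term tends to zero in mean by the law of large numbers in $L_1$, because the $f(\mathbf u_j)$ are i.i.d. and integrable.

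*Proof of part (ii).* We have $\sqrt n\,(S_J^*(P_n)-S_J^*(P))=A_JZ_n$, and Lemma 1 with (C$_5$) gives $\|A_JZ_n-AZ_n\|_1\to0$. The first claim now follows from Theorem 1(iii). The left-hand side of (1) equals $A_JZ_n+R_n$, so (1) is equivalent to
$$
AZ_n+R_n\xrightarrow{\mathcal D}A\xi .\tag{B2}
$$
If $R_n\to0$ in probability, then (B2) holds by Theorem 1(iii) and Slutsky's lemma.

Conversely, assume (B2), and let $\varphi_n$, $\psi_n$ and $\varphi$ be the characteristic functions of $AZ_n$, $R_n$ and $A\xi$. The vector $AZ_n$ depends only on $\omega$, and $R_n$ only on the directions, so they are independent. Thus $\varphi_n\psi_n\to\varphi$ pointwise, while $\varphi_n\to\varphi$ by Theorem 1(iii).

Since $\varphi$ has no zeros in some neighborhood of the origin, $\psi_n\to1$ there. The inequality $1-\cos2x\le4(1-\cos x)$ gives
$$
1-\operatorname{Re}\psi_n(2\mathbf t)\le4\,(1-\operatorname{Re}\psi_n(\mathbf t)),
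$$
which, together with $|\psi_n|\le1$, extends the convergence to every $\mathbf t\in\mathcal S$. By Lévy's continuity theorem, $R_n\to0$ in distribution, and hence in probability. ∎
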